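# A Trichotomy for the Regret of Non-Stationary MDP with Look-ahead Information

Claude

*Autonomous unpublished manuscript*

## Abstract

In a non-stationary Markov Decision Process (MDP) where every policy mixes, a forecast of the next $k$ steps is known to reduce dynamic regret exponentially in $k$. We determine the value of forecasts without a mixing assumption. Fix finite state and action spaces and any closed set of transition kernels, and let an adversary choose a kernel from the set and a bounded reward function at each step. We prove that the minimax regret per step is exponentially small in $k$, of order exactly $1/k$, or bounded away from zero. No other rate occurs, and a finite test tells the cases apart. In the first case we identify the exact exponent and show that model predictive control attains it. In the other two, model predictive control has linear regret with a constant that does not improve with $k$. The classification extends to inaccurate forecasts.

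## 1 Introduction

A controller for a battery, a charging station or a server pool usually has a forecast of the next several steps and knows little about what follows. Longer forecasts cost more and are less accurate. The designer therefore needs to know what additional look-ahead is worth, and which planning rule extracts that value.

Zhang, Nakahira and Qu (2025) posed this problem for a non-stationary MDP on a single trajectory with no variation budget. Their algorithm, Model Predictive Dynamic Programming (MPDP), plans $k$ steps ahead and executes the first action. They proved that its regret decays exponentially in $k$ under a uniform ergodicity assumption. They also gave a non-ergodic example on which every algorithm has linear regret.

Many systems fall under neither statement. Ergodicity already fails for a battery that can hold its charge, although no decision about that battery is irreversible. Even for ergodic systems, an upper bound does not identify the best rate. This leads to our question: *for an arbitrary family of dynamics, what is the smallest regret achievable with $k$ steps of look-ahead, and when does predictive control achieve it?*

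**Contribution:** We answer this question for every finite system. With exact forecasts, the regret per step is as follows.

| System | Effect of an action on later states | Best algorithm | MPDP |
|---|---|---|---|
| Forgetful | fades, whatever is done next | $\gamma^{k+o(k)}$ | $\gamma^{k+o(k)}$ |
| Recoverable, not forgetful | can be preserved, but can also be undone | $\Theta(1/k)$ | $\Theta(1)$ |
| Not recoverable | sometimes cannot be undone | $\Theta(1)$ | $\Theta(1)$ |

Here $\gamma<1$ is a constant of the system. It is a joint spectral radius when all states communicate. The lower bounds hold for each individual system in a row, so they give converses to the theorem of Zhang et al. If any algorithm has vanishing regret per step, the rate $1/k$ is achievable. If any algorithm has regret $o(1/k)$ per step, MPDP converges exponentially with the best possible exponent.

The main tool is a version of the span semi-norm that measures only what actions can influence. When a contraction property fails in this semi-norm, we extract a potential function that persists forever, and we build hard rewards from it. To obtain the exact exponent, we use Poincaré recurrence to show that only the decisions an adversary can repeat affect long-run regret.

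### 1.1 Related Works

**Look-ahead in MDPs.** Zhang et al. (2025) is the closest work and the source of the model and of MPDP. Our one-step analysis of MPDP follows theirs. Alden and Smith (1992) bound rolling-horizon error by a Doeblin coefficient. Musavi and Ornik (2026) treat intermittent updates under an overlap condition. These works give sufficient conditions for exponential decay. Merlis (2024) and Lu et al. (2026) study a different model, with advance information about random outcomes in a fixed MDP.

**Model predictive control.** Exponential bounds for linear systems with strongly convex costs appear in Li et al. (2019) and Y. Lin et al. (2021). For online optimization with switching costs, M. Lin et al. (2012) showed that receding-horizon control need not improve with the window, while averaged fixed-horizon plans give a $1+O(1/k)$ competitive ratio. Our block algorithm and the form of its upper bound come from that idea. Della Vecchia et al. (2012) discuss failures of rolling horizons in periodic MDPs. We show that MPDP fails on every system outside the exponential regime.

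**Matrix products and classification theorems.** Federgruen et al. (1978) characterize multi-step span contraction of a fixed Bellman operator. Lee (2026) analyzes value iteration through a joint spectral radius with the constant direction removed. Our finite test uses a support-counting argument in the tradition of Wolfowitz (1963). In form, our result resembles the classification of partial monitoring games by Bartók et al. (2014).

## 2 Problem Formulation

A *system* is a tuple $(\mathcal S,\mathcal A,s_0,\mathcal P)$. The state and action spaces are finite, of sizes $S$ and $A$. The initial state is $s_0$, and $\mathcal P$ is any nonempty closed set of transition kernels. We write $P(s,a)$ for the row vector $P(\cdot|s,a)$. We delete the states that no sequence of kernels and actions can reach from $s_0$.

An *instance* is a sequence $(P_t,r_t)_{t=0}^{T-1}$ with $P_t\in\mathcal P$ and $r_t:\mathcal S\times\mathcal A\to[0,1]$. We write $\|w\|_{\rm TV}=\frac12\|w\|_1$.

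**Assumption 1 (prediction error).** At time $t$ the learner observes $s_t$, $P_t$ and $r_t$. For $1\le\ell\le k$ with $t+\ell<T$, it receives a kernel $\hat P_{t+\ell|t}\in\mathcal P$ and a $[0,1]$-valued reward $\hat r_{t+\ell|t}$. For all $s,a$,
$$|\hat r_{t+\ell|t}(s,a)-r_{t+\ell}(s,a)|\le\epsilon_\ell,\qquad \|\hat P_{t+\ell|t}(s,a)-P_{t+\ell}(s,a)\|_{\rm TV}\le\epsilon_\ell,$$
where $0\le\epsilon_1\le\dots\le\epsilon_k\le1$.

A forecast outside $\mathcal P$ can be projected onto $\mathcal P$, which at most doubles its error. We put
$$\epsilon_0=0,\qquad\epsilon_{k+1}=1,\qquad E_n=\epsilon_0+\dots+\epsilon_n,\qquad H=\min\{n:E_n\ge1\}.$$
We call $H$ the *effective horizon*. It equals $k+1$ for exact forecasts.

The instance and the forecasts are fixed in advance. An algorithm may be randomized and may know the system, the error bounds and $T$. Let $V_t^*$ be the optimal value from time $t$ when the whole instance is known, with $V_T^*=0$. Let $V_0^{\rm ALG}(s_0)$ be the algorithm's expected total reward. The *gap* of an action is
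$$g_t(s,a)=V_t^*(s)-r_t(s,a)-P_t(s,a)V_{t+1}^*\ge0.$$
By telescoping, the dynamic regret is
$$\mathcal R({\rm ALG})=V_0^*(s_0)-V_0^{\rm ALG}(s_0)=\sum_{t<T}\mathbb E\,g_t(s_t,a_t).\tag{1}$$
We study
$$\rho({\rm ALG})=\limsup_{T\to\infty}\frac1T\sup\mathcal R({\rm ALG}),\qquad \rho^*=\inf_{\rm ALG}\rho({\rm ALG}),$$
where the supremum is over instances and forecasts.

**Example 1.** A storage unit is empty (state 0) or full (state 1), and the action requests one of these levels. The request succeeds with a time-varying probability $q_t\in[q_-,q_+]$, where $q_+>0$. Otherwise the level is unchanged. An outside load then empties the unit with probability $\kappa\in[0,1)$. Section 6 shows that this example exhibits all three regimes.

## 3 Preliminary

A *rule* is a map $\pi:\mathcal S\to\mathcal A$, and $P^\pi$ is its transition matrix. The matrix of a randomized rule is a convex combination of these. We write $\bar P$ for the matrix of the uniformly random rule, and $\bar\mu_t$ for the law of $s_t$ when that rule is always used.

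A *word* $u$ is a finite sequence of kernels from $\mathcal P$. It has length $|u|$, and $\bar P_u$ is the product of its matrices $\bar P$. For $U\subseteq\mathcal S$, let $U\cdot u$ be the set of states $y$ with $\bar P_u(x,y)>0$ for some $x\in U$.

### 3.1 Control Span and Bellman Operator

The Bellman operator of $(P,r)$ is $Lv(s)=\max_a\{r(s,a)+P(s,a)v\}$. The span of $v$ is ${\rm sp}(v)=\max v-\min v$.

**Definition 1.** The *control space* $W$ is the smallest linear space of row vectors that contains every $P(s,a)-P(s,b)$ and is invariant under right multiplication by every $P^\pi$, for $P\in\mathcal P$. Let $W^\perp=\{h:wh=0\text{ for all }w\in W\}$. The *control span* is
$${\rm sp}_W(v)=\min_{h\in W^\perp}{\rm sp}(v-h).$$

Vectors in $W$ have sum zero, so $W^\perp$ contains the constants.

**Lemma 3.1.**

(a) ${\rm sp}_W(v)=\max\{wv:w\in W,\ \|w\|_{\rm TV}\le1\}$.

(b) If two policies run on the same kernels from the same initial law, their state laws satisfy $\mu_t-\mu_t'\in W$. Hence $|\mu_tv-\mu_t'v|\le{\rm sp}_W(v)$.

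(c) For $h\in W^\perp$, the number $P(s,a)h$ does not depend on $a$. The resulting function $Ph$ lies in $W^\perp$, and $L(v+h)=Lv+Ph$.

(d) For all $v,v'$ there is a randomized rule $\pi$ with $Lv-Lv'=P^\pi(v-v')$.

The proofs for this section are in Appendix A.

### 3.2 Forgetfulness and Recoverability

Let $M_Pv(s)=\max_aP(s,a)v$. For $u=P_1\cdots P_n$, put $M_u=M_{P_1}\circ\dots\circ M_{P_n}$. A *product along $u$* is a matrix $\Pi=P_1^{\pi_1}\cdots P_n^{\pi_n}$.

**Definition 2.** Let
$$\alpha_n=\max{\rm sp}_W(\Pi v),\qquad\beta_n=\max{\rm sp}_W(M_uv).$$
The maxima run over $v\in[0,1]^{\mathcal S}$, words $u$ of length $n$, and products $\Pi$ along $u$. The system is *forgetful* if some $\alpha_n<1$. It is *recoverable* if some $\beta_n<1$, and we then put $D=\min_{n\ge1}n/(1-\beta_n)\ge1$.

**Proposition 3.2.** We have $\beta_n\le\alpha_n\le1$, so forgetful systems are recoverable. For $|u|=n$ and all $v$,
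$${\rm sp}_W(\Pi v)\le\alpha_n\,{\rm sp}_W(v),\qquad{\rm sp}_W(M_uv)\le\beta_n\,{\rm sp}_W(v).$$
Each of the two sequences is therefore nonincreasing, and is either identically 1 or exponentially decaying. In a recoverable system, ${\rm sp}_W(V_t^*)\le D$ on every instance.

Both properties have a finite test. Let $w^+$ and $w^-$ be the positive and negative parts of $w$.

**Proposition 3.3.** Consider all nonzero $w\in W$, words $u$ of length $4^S$, and products $\Pi$ along $u$.

- The system is forgetful if and only if the supports of $w^+\Pi$ and $w^-\Pi$ always intersect.
- It is recoverable if and only if the supports of $w^+\Pi$ and $w^-\bar P_u$ always intersect.

In particular, both properties are decidable when $\mathcal P$ is a finite set of rational kernels.

### 3.3 Memory of a Decision

An *effect* of a state $s$ and a nonempty word $u=P_0\cdots P_{n-1}$ is a vector
$$e=\big(P_0(s,a)-P_0(s,b)\big)P_1^{\pi_1}\cdots P_{n-1}^{\pi_{n-1}}\in W.\tag{2}$$
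We call $n$ its *age*. Let $f(s,u)$ be the largest value of $\|e\|_{\rm TV}$ over the actions and rules in (2).

**Definition 3.** A nonempty set $C\subseteq\mathcal S$ is a *class* if, for all $x,y\in C$, some possibly empty word $z$ satisfies $C\cdot z\subseteq C$ and $\bar P_z(x,y)>0$. The pair $(s,u)$ is *repeatable* if $C\cdot uz\subseteq C$ for some class $C\ni s$ and some word $z$. The *memory profile* is
$$m_n=\sup\{f(s,u):|u|=n,\ (s,u)\text{ repeatable}\}.$$

Repeatability passes to nonempty prefixes of $u$, so $m_n$ is nonincreasing.

**Proposition 3.4.** The limit $\gamma=\lim_nm_n^{1/n}$ exists, and $\gamma<1$ for forgetful systems. If $\gamma=0$, then $m_n=0$ for all large $n$. If every state can be reached from every other, then $\gamma=\lim_n\alpha_n^{1/n}$, which is the joint spectral radius of the matrices $P^\pi$ acting on $W$.

## 4 Main Results

### 4.1 Algorithm Design

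Two planning rules suffice. Both use terminal value zero and stop their plans at time $T$.

- **MPDP** (Zhang et al., 2025). At every time $t$, solve the forecast MDP on steps $t,\dots,t+k$ and execute the first action.
- **Block dynamic programming, ${\rm BDP}_n$**, for $1\le n\le k+1$. At every multiple $t$ of $n$, solve the forecast MDP on steps $t,\dots,t+n-1$ and follow the resulting rules for all $n$ steps.

### 4.2 Regret Guarantee

**Theorem 4.1.** For every system there is a constant $c>0$ such that the following holds for all $k\ge0$ and all error bounds.

1. If the system is forgetful, then
$$c\max_{1\le n\le k+1}\frac{m_n\epsilon_n}{n}\ \le\ \rho^*\ \le\ \rho({\rm MPDP})\ \le\ 4D\sum_{n=1}^{k+1}m_n\epsilon_n.$$
2. If it is recoverable but not forgetful, then
$$\frac cH\ \le\ \rho^*\ \le\ \rho({\rm BDP}_H)\ \le\ \frac{5D}H,$$
while $\rho({\rm MPDP})\ge c$ for every way of breaking ties.
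3. If it is not recoverable, then $\rho^*\ge c$.

For exact forecasts, the first case reads $cm_{k+1}/(k+1)\le\rho^*\le\rho({\rm MPDP})\le4Dm_{k+1}$. Proposition 3.4 then gives the table in the introduction.

**Corollary 4.2.** With exact forecasts, every system satisfies exactly one of the following as $k\to\infty$.

1. Both $(\rho^*)^{1/k}$ and $\rho({\rm MPDP})^{1/k}$ tend to $\gamma<1$. If $\gamma=0$, both vanish for large $k$.
2. $\rho^*=\Theta(1/k)$ and $\rho({\rm MPDP})=\Theta(1)$.
3. $\rho^*=\Theta(1)$.

The regimes also separate at finite $T$. For exact forecasts, the proofs give the following bounds, with $c,K>0$ depending only on the system.

- In the first regime, $\mathcal R({\rm MPDP})\le TD\alpha_k$ for $k\ge1$.
- In the second, the minimax regret lies between $c\lfloor(T-1)/(k+K)\rfloor$ and $D\lceil T/(k+1)\rceil$.
- In the third, it is at least $c(T-k)-K$.

Thus some window $k=o(T)$ gives sublinear regret exactly when the system is recoverable. Some window $k=o(T)$ gives bounded regret exactly when the system is forgetful, and then $k=O(\log T)$ suffices.

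Theorem 4.1 also locates the threshold for tolerable error growth. Take a forgetful system, let $\epsilon_\ell=\min\{1,\epsilon g^\ell\}$ with $g\ge1$, and let $k\to\infty$. The regret per step is $O(\epsilon)$ if $g\gamma<1$, and no algorithm achieves $O(\epsilon)$ if $g\gamma>1$.

The learner does not need to know its regime.

**Corollary 4.3.** There is one algorithm, knowing neither $\mathcal P$ nor the error bounds, that satisfies the upper bounds of Theorem 4.1 on every recoverable system.

The results so far allow arbitrary rewards. The gap between exponential decay and $1/k$ also holds for structured rewards, up to arbitrarily small perturbations. A *reset* is a pair $(P,r)$ with $r=0$ and with all rows of $P$ equal to one distribution of full support.

**Theorem 4.4.** Let $\mathcal M$ be any set of pairs $(P,r)$, with rewards in $[0,1]$, that contains a reset. Let instances be arbitrary sequences from $\mathcal M$, with exact forecasts, and suppose that ${\rm sp}(V_t^*)\le D_0$ on all of them. Let $\mathcal M^\tau$ consist of the pairs obtained by changing each reward entry by at most $\tau$. Then at least one of the following holds.

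1. There are $K$ and $\gamma'<1$ with $\mathcal R({\rm MPDP})\le KT(\gamma')^k$ for all $T$, all $k$ and all instances from $\mathcal M$.
2. For every $\tau>0$ there is $c>0$ with $\rho^*\ge c/(k+1)$ on $\mathcal M^\tau$ for all $k$.

The adversary need not use the reset, so it supplies no mixing. Corollary 4.3 and Theorem 4.4 are proved in Appendices F and G.

## 5 Proof Outline

We prove Theorem 4.1 in three steps. The lemmas are proved in Appendices B–E.

**Step 1: Upper bounds.** The loss from a decision is controlled by how long its effect lasts.

**Lemma 5.1.** In a recoverable system, $\mathcal R({\rm BDP}_n)\le\lceil T/n\rceil D(1+4E_{n-1})$. For $t+k<T$, the action $a$ that MPDP takes in state $s$ satisfies
$$g_t(s,a)\le4D\sum_{n=1}^{k+1}\epsilon_n\,f(s,P_t\cdots P_{t+n-1}).$$

On average over time, only repeatable decisions matter.

**Lemma 5.2.** In a recoverable system, for each fixed $n$,
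$$\sum_{t\le T-n}\mathbb E\,f(s_t,P_t\cdots P_{t+n-1})\le Tm_n+o(T),$$
uniformly over kernel sequences, policies and initial states.

**Step 2: Turning memory into regret.** The adversary brings the learner to a repeatable decision again and again. Each time, a hidden sign determines the better action.

**Lemma 5.3.** Every recoverable system has a constant $c>0$ such that $\rho^*\ge c\,m_n\min\{1,E_n\}/n$ for $1\le n\le k+1$.

**Step 3: Excluding intermediate rates.** When contraction fails, some decision changes the mean of a potential function forever.

**Lemma 5.4.** If the system is not forgetful, there are kernels $P_t\in\mathcal P$, rules $\pi_t$ and vectors $\theta_t\in[0,1]^{\mathcal S}$, for $t\ge0$, with $\theta_t=P_t^{\pi_t}\theta_{t+1}$ and the following property. For some $t_0$ and $\delta>0$, two policies started at $s_0$ have state laws $\nu_t,\nu_t'$ with
$$(\nu_t-\nu_t')\theta_t\ge\delta\qquad(t\ge t_0).$$
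If the system is not recoverable, we can also arrange that $\theta_t=M_{P_t}\theta_{t+1}$.

This potential yields the remaining lower bounds.

**Lemma 5.5.** If the system is not recoverable, then $\rho^*\ge\delta/8$.

**Lemma 5.6.** If the system is recoverable but not forgetful, there is $c>0$ such that $m_n\ge c$ for all $n$ and $\rho({\rm MPDP})\ge c$ for all $k$.

*Proof of Theorem 4.1.* The upper bound for MPDP follows from (1) and Lemmas 5.1 and 5.2, since the last $k$ steps contribute at most $k$. The bound for ${\rm BDP}_H$ follows from Lemma 5.1 and $E_{H-1}<1$.

For the lower bound in part 1, use Lemma 5.3 and $\min\{1,E_n\}\ge\epsilon_n$. For part 2, use Lemma 5.3 with $n=H$ together with Lemma 5.6. Part 3 is Lemma 5.5. ∎

## 6 Examples

### 6.1 Storage unit

In Example 1, $W$ is spanned by $(-1,1)$, and $P^\pi$ multiplies this vector by
$$(1-\kappa)\big(1-q+q(\pi(1)-\pi(0))\big).$$
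Hence
$$\alpha_n=(1-\kappa)^n,\qquad\beta_n=(1-\kappa)^n(1-q_-)^n,\qquad m_n=q_+(1-\kappa)^n.$$

- If $\kappa>0$, the optimal exponent is $\gamma=1-\kappa$.
- If $\kappa=0$ and $q_->0$, the optimal rate is $\Theta(1/k)$, and MPDP has linear regret for every window.
- If $\kappa=q_-=0$, the adversary can freeze the unit, and every algorithm has linear regret.

### 6.2 Uncontrolled and transient components

Take $\kappa>0$ and add a cyclic clock to the state. States with different clock values never meet, so the ergodicity assumption of Zhang et al. fails. Functions of the clock lie in $W^\perp$, and $\alpha_n$, $\beta_n$ and $m_n$ are unchanged. MPDP still has the optimal exponent.

Now replace the clock by a bit that is set once by a start-up action and is then erased independently with probability $\kappa'\in(0,\kappa)$ per step. This gives $\alpha_n\ge(1-\kappa')^n$. The start-up decision is not repeatable, so $\gamma$ remains $1-\kappa$. The contraction rate can therefore be strictly slower than the decay of regret.

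## 7 Conclusion

For finite non-stationary MDPs with arbitrary bounded rewards, look-ahead reduces regret exponentially, reduces it at rate $1/k$, or leaves it linear. Two contraction properties decide which case holds, and MPDP has vanishing regret per step exactly in the first case.

Our constants depend on the system. In the first regime with exact forecasts, the upper and lower bounds differ by a factor of order $k$. We leave open the exact polynomial factor, a complete classification for structured rewards, and the partially observed case.

## A Contraction in the control span

*Proof of Lemma 3.1.* (a) Since $W^\perp$ contains the constants, ${\rm sp}_W(v)=2\min_{h\in W^\perp}\|v-h\|_\infty$. The claim is now the duality of $\ell_1$ and $\ell_\infty$.

(b) For any policy, including a history-dependent one, $\mu_{t+1}=\mu_tP_t^\pi$ for some randomized rule $\pi$. Use induction and the identity
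$$\mu P^\pi-\mu'P^{\pi'}=(\mu-\mu')P^\pi+\mu'(P^\pi-P^{\pi'}).$$

(c) We have $(P(s,a)-P(s,b))h=0$, and $w(P^\pi h)=(wP^\pi)h=0$ for $w\in W$.

(d) The number $(Lv-Lv')(s)$ lies between the minimum and the maximum over $a$ of $P(s,a)(v-v')$. ∎

*Proof of Proposition 3.2.* Choosing maximizing rules gives $M_uv=\Pi v$, so $\beta_n\le\alpha_n\le1$. Write $v=v'+h$ with $h\in W^\perp$ and $0\le v'\le{\rm sp}_W(v)$. By Lemma 3.1(c), replacing $v$ by $v'$ changes $\Pi v$ and $M_uv$ only by elements of $W^\perp$. Positive homogeneity gives the two inequalities, and hence both sequences are submultiplicative.

Let $n$ attain the minimum defining $D$, and let $u=P_t\cdots P_{t+n-1}$. Since $0\le V_t^*-M_uV_{t+n}^*\le n$, we have
$${\rm sp}_W(V_t^*)\le n+\beta_n\,{\rm sp}_W(V_{t+n}^*).$$
For $T-t<n$ we have ${\rm sp}_W(V_t^*)\le n\le D$. Backward induction completes the proof, since $n+\beta_nD=D$. ∎

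*Proof of Proposition 3.3.* If $w\in W$ and $\|w\|_{\rm TV}=1$, then $w^+$ and $w^-$ are probability vectors. By Lemma 3.1(a), $\alpha_n=1$ means that $w^+\Pi v=1$ and $w^-\Pi v=0$ for some such $w$, some $\Pi$ of length $n$ and some $v\in[0,1]^{\mathcal S}$. Such a $v$ exists exactly when $w^+\Pi$ and $w^-\Pi$ have disjoint supports.

Similarly, $\beta_n=1$ means that $w^+M_uv=1$ and $w^-M_uv=0$ for some $w,u,v$. The first equality says that $w^+\Pi v=1$ for some $\Pi$ along $u$. The second says that $w^-\bar P_uv=0$. This gives the second disjointness condition.

In both cases the pair of supports after a step is determined by the previous pair, the kernel and the rule. There are at most $4^S$ pairs, so a witness of length $4^S$ repeats one. Repeating the intervening segment gives arbitrarily long witnesses.

For finite rational $\mathcal P$, linear algebra computes $W$, and linear programming finds the possible supports of $(w^+,w^-)$. The remaining search is finite. ∎

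*Proof of Proposition 3.4.* Call $(C,U)$ a *type* if $C$ is a class and $U\cdot z\subseteq C$ for some word $z$. An effect of $(s,u)$ has this type if $s\in C$ and $C\cdot u=U$. Let $W_{C,U}$ be the span of the effects of this type, and choose a basis $(e_i)$ among them. There are finitely many types. So one constant $K$ ensures that every $w\in W_{C,U}$ equals $\sum c_ie_i$ with $\sum|c_i|\le K\|w\|_{\rm TV}$.

Let $\Pi$ be a product along a nonempty word $u'$ such that $(C,U\cdot u')$ is a type. Each $e_i\Pi$ is an effect of a repeatable pair and has age greater than $|u'|$. Hence
$$\|w\Pi\|_{\rm TV}\le Km_{|u'|}\|w\|_{\rm TV}\qquad(w\in W_{C,U}).\tag{3}$$
Splitting an effect after $n$ steps gives $m_{n+n'}\le Km_nm_{n'}$. Fekete's lemma, applied to $Km_n$, shows that $\gamma$ exists and that $m_n\ge\gamma^n/K$. By Lemma 3.1(a), $\alpha_n$ is the largest operator norm on $W$ of a product of length $n$. So $m_{n+1}\le\alpha_n$, and forgetful systems have $\gamma<1$.

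Suppose $\gamma=0$. Let each pair $(P,\pi)$ act on $\bigoplus W_{C,U}$ as follows. It maps $W_{C,U}$ into $W_{C,U\cdot P}$ by $w\mapsto wP^\pi$ if $(C,U\cdot P)$ is a type, and to zero otherwise. By (3), every product of these operators has spectral radius zero and is nilpotent. Levitzki's theorem states that in a semigroup of nilpotent $d\times d$ matrices, every product of $d$ elements vanishes (Radjavi and Rosenthal, 2000). Thus $m_n=0$ for large $n$.

Finally, if all states communicate, then $\mathcal S$ is a class and every pair is repeatable. The effects span $W$. Taking a basis of $W$ among them gives $\alpha_n\le K'm_n$, as in (3). ∎

## B Proof of Lemma 5.1

Every value vector $\psi$ computed by either planner is the optimal value of some instance, so ${\rm sp}_W(\psi)\le D$. Let $(\hat P,\hat r)$ forecast $(P,r)$ with error at most $\epsilon$. Write $\psi=v+h$ with $0\le v\le D$ and $h\in W^\perp$, and put $h'=Ph-\hat Ph\in W^\perp$. Then for all $s,a$,
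$$\big|r(s,a)+P(s,a)\psi-\hat r(s,a)-\hat P(s,a)\psi-h'(s)\big|\le\epsilon+\epsilon D\le2D\epsilon.\tag{4}$$

**Block planning.** Fix a block starting at time $t$ in state $s$, with planned values $\psi^0,\dots,\psi^n=0$. At offset $\ell$, every action satisfies $\hat r+\hat P\psi^{\ell+1}\le\psi^\ell$, and the planned action gives equality. Let $h_\ell'$ be given by (4) at that offset.

By telescoping, any policy earns an expected reward in the block of at most
$$\psi^0(s)+\sum_{\ell<n}\mathbb E\,h_\ell'(s_{t+\ell})+2DE_{n-1}.$$
The plan earns at least the same expression with the last sign reversed. By Lemma 3.1(b), the sum does not depend on the policy. So the plan earns at most $4DE_{n-1}$ less in the block than the optimal policy started at $(t,s)$.

The expectations of $V_{t+n}^*$ under these two policies differ by at most $D$. The expected gaps in the block therefore sum to at most $D+4DE_{n-1}$. The same bound covers a shorter final block.

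**MPDP.** Let $\psi^1,\dots,\psi^{k+1}=0$ be the values planned at time $t$, and let $L_{t+\ell}$ be the true Bellman operator. Put $d_\ell=L_{t+\ell}\psi^{\ell+1}-\psi^\ell$ for $1\le\ell\le k$, and $d_{k+1}=V_{t+k+1}^*$. By (4), ${\rm sp}_W(d_\ell)\le4D\epsilon_\ell$ for $\ell\le k$. Also ${\rm sp}_W(d_{k+1})\le D$. Iterating Lemma 3.1(d) gives randomized rules with
$$V_{t+1}^*-\psi^1=\sum_{n=1}^{k+1}P_{t+1}^{\pi_1}\cdots P_{t+n-1}^{\pi_{n-1}}d_n.$$
Let $a^*$ be an optimal action. Since $a$ maximizes $r_t(s,\cdot)+P_t(s,\cdot)\psi^1$,
$$g_t(s,a)\le\big(P_t(s,a^*)-P_t(s,a)\big)(V_{t+1}^*-\psi^1)\le\sum_{n=1}^{k+1}f(s,P_t\cdots P_{t+n-1})\,{\rm sp}_W(d_n).$$
This proves the lemma. For exact forecasts only the last term remains, and it is at most $D\alpha_k$. ∎

## C Proof of Lemma 5.2

The function $F=(f-m_n)^+$ is continuous on $\mathcal S\times\mathcal P^n$, takes values in $[0,1]$, and vanishes on repeatable pairs. It suffices to show that its expected time average tends to zero uniformly.

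**The uniformly random policy.** Consider the compact space of points $(\nu,P_0,P_1,\dots)$, where $\nu$ is a law on $\mathcal S$. Define the continuous maps
$$\Phi(\nu,P_0,P_1,\dots)=(\nu\bar P_0,P_1,\dots),\qquad G(\nu,P_0,P_1,\dots)=\sum_s\nu(s)F(s,P_0\cdots P_{n-1}).$$
Suppose the time averages of $G$ along $\Phi$ do not tend to zero uniformly. A weak limit of the empirical measures of offending orbits is then a $\Phi$-invariant probability measure with $\int G>0$. We show that $G=0$ almost everywhere for this measure.

Let $\nu_t$ be the first coordinate after $t$ applications of $\Phi$. Apply Poincaré recurrence to the sets $\{{\rm supp}\,\nu=U,\ \nu\in O\}$, where $U\subseteq\mathcal S$ and $O$ ranges over a countable base. Almost every point then has times $0=t_0<t_1<\cdots$ with
$$t_1\ge n,\qquad{\rm supp}\,\nu_{t_j}={\rm supp}\,\nu_0=:U,\qquad\nu_{t_j}\to\nu_0.$$
Put $z_j=P_{t_j}\cdots P_{t_{j+1}-1}$, so that $U\cdot z_j=U$. Draw an arrow $x\to y$ on $U$ whenever $\bar P_{z_j}(x,y)>0$ for some $j$.

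If no arrow leaves $B\subseteq U$, then $\nu_{t_j}(B)$ is nondecreasing. It converges to its first term, so it is constant. Every state of $U$ has positive mass at each $t_j$, so no arrow enters $B$ either. It follows that reachability along arrows is symmetric.

For $s\in U$, let $C$ be the set reachable from $s$, including $s$. Every $z_j$ maps $C$ into $C$, and concatenations of these words connect any two of its states. Thus $C$ is a class. Since $z_0$ begins with $P_0\cdots P_{n-1}$, the pair $(s,P_0\cdots P_{n-1})$ is repeatable. Hence $G=0$ almost everywhere, a contradiction.

**Other policies.** Let $\mu_t$ be the state law of any policy, and start $\bar\mu_t$ from the same state. For $v\ge0$ we have $M_Pv\le A\bar Pv$. Take $t\ge j$, $u=P_{t-j}\cdots P_{t-1}$ and $v\in[0,1]^{\mathcal S}$. By Lemma 3.1(b),
$$\mu_tv\le\mu_{t-j}M_uv\le\bar\mu_{t-j}M_uv+\beta_j\le A^j\bar\mu_tv+\beta_j.$$
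Apply this with $v=F(\cdot,P_t\cdots P_{t+n-1})$ and average over $t$. Let $T\to\infty$ and then $j\to\infty$. ∎

## D Proof of Lemma 5.3

**Lemma D.1.** There is $p>0$, and for each $N$ there is $N'$, with the following property. For every repeatable $(s,u)$ there is a kernel sequence $y_1u\,y_2u\cdots$ with $N\le|y_j|\le N'$, such that $\bar\mu_{t_j}(s)\ge p$ at the time $t_j$ when the $j$-th displayed copy of $u$ begins.

*Proof.* Let the class $C$ witness repeatability. For each of the finitely many possible triples $(C,s,C\cdot u)$, fix the following words:

- a word $z$ with $(C\cdot u)\cdot z\subseteq C$;
- a nonempty word $z'$ with $C\cdot z'\subseteq C$;
- a word $z''$ with $\bar P_{z''}(s_0,s)>0$;
- for each $x\in C$, a word $z_x$ with $C\cdot z_x\subseteq C$ and $\bar P_{z_x}(x,s)>0$.

Let $p_1$ be the least of these finitely many positive probabilities. Put $y_1=z''(z')^Nz_x$ and $y_j=z(z')^Nz_x$ for $j>1$. Each time, choose $x$ as the state of $C$ with the largest $\bar\mu$-mass just before $z_x$.

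At the first such moment, $C$ has mass at least $p_1$. The word between consecutive such moments maps $C$ into $C$, so the bound persists. We can take $p=p_1^2/S$. ∎

**The instance.** We use rewards in $[-1,1]$. The map $r\mapsto(1+r)/2$ returns them to $[0,1]$ and halves both the regret and the reward errors.

Assume $m_n>0$. Choose a repeatable pair $(s,u)$ and an effect $e$ as in (2) with $m:=\|e\|_{\rm TV}\ge m_n/2$. In this proof, $P_0,\dots,P_{n-1}$ are the letters of $u$. Let $\theta_n$ be the indicator of $\{x:e(x)>0\}$, and put $\theta_i=P_i^{\pi_i}\theta_{i+1}$ for $1\le i<n$. Then $(P_0(s,a)-P_0(s,b))\theta_1=m$.

Set $\eta=p/20$, choose $N\ge2$ with $\beta_{N-1}\le\eta$, and take the kernels from Lemma D.1. Put
$$\lambda_i=\frac{\eta\,\epsilon_i}{\max\{1,E_n\}}\le\epsilon_i,\qquad\Lambda=\sum_{i=1}^n\lambda_i=\eta\min\{1,E_n\}.$$
For each $j$ with $t_j+n<T$, draw an independent uniform sign $\sigma_j$ and define the rewards as follows.

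- At time $t_j$, the pair $(s,a)$ earns $\frac12+o_j$ and the pair $(s,b)$ earns $\frac12$. The deterministic offset $o_j$ is chosen below.
- At time $t_j+i$, for $1\le i<n$, the pair $(x,a')$ earns $\sigma_j\lambda_i\theta_i(x)-\frac12\mathbf 1\{a'\ne\pi_i(x)\}$.
- At time $t_j+n$, the pair $(x,a')$ earns $\sigma_j\lambda_n\theta_n(x)$.

All other rewards are zero. Forecasts are exact, except that those issued at or before $t_j$ omit the terms containing $\sigma_j$. This satisfies Assumption 1, because $\lambda_i\le\epsilon_i$ and the error bounds are nondecreasing.

**The optimal values.** We choose $o_j$ and prove ${\rm sp}_W(V_{t_j}^*)\le1$ by backward induction on $j$. Let $Y_j=M_{y_{j+1}}V_{t_{j+1}}^*$, with $Y_j=0$ for the last $j$. This vector depends only on later signs, and ${\rm sp}_W(Y_j)\le\eta$.

For $i=n,\dots,1$ we have
$$V_{t_j+i}^*=\sigma_j(\lambda_i+\dots+\lambda_n)\theta_i+P_i^{\pi_i}\cdots P_{n-1}^{\pi_{n-1}}Y_j.$$
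The case $i=n$ is immediate. The right side has control span at most $2\eta<\frac12$. So for $i>1$ the penalty makes $\pi_{i-1}$ optimal one step earlier, which gives the formula for $i-1$.

Set $o_j=-\mathbb E[eY_j]$, so that $|o_j|\le\eta$. The advantage of $a$ over $b$ at $(t_j,s)$ is
$$Z_j=\sigma_j\Lambda m+eY_j-\mathbb E[eY_j].$$
Write $V_{t_j+1}^*=v+h$ with $0\le v\le2\eta$ and $h\in W^\perp$. Then all entries of $V_{t_j}^*-P_0h-\frac12\mathbf 1_s$ lie in $[0,3\eta]$. Hence
$${\rm sp}_W\big(V_{t_j}^*-\tfrac12\mathbf 1_s\big)\le3\eta,\tag{5}$$
which closes the induction.

**The regret.** We show that the expected gaps on $[t_j-N+1,t_j]$ sum to at least $p\Lambda m/4$. Probabilities include the random signs.

Suppose first that $\mathbb P(s_{t_j}=s)\ge p/2$. The history through the action at $t_j$ is independent of $Z_j$. The expected gaps of $a$ and $b$ are at least $\mathbb EZ_j^-$ and $\mathbb EZ_j^+$ respectively. Since $\mathbb EZ_j=0$, both equal $\frac12\mathbb E|Z_j|\ge\frac12\Lambda m$. Every other action at $s$ has gap at least $\frac12-2\eta\ge\Lambda m$. The claim follows in this case.

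Suppose instead that $\mathbb P(s_{t_j}=s)<p/2$, and put $t'=t_j-N+1$. Rewards vanish on $[t',t_j)$, so ${\rm sp}_W(V_{t'}^*)\le\eta$ and $\bar\mu_{t'}V_{t'}^*\ge\bar\mu_{t_j}V_{t_j}^*$. Fix the signs, and let $\mu_t$ be the learner's state law. By Lemma 3.1(b) and (5), the expected gaps on $[t',t_j)$ sum to
$$\mu_{t'}V_{t'}^*-\mu_{t_j}V_{t_j}^*\ \ge\ (\bar\mu_{t_j}-\mu_{t_j})V_{t_j}^*-\eta\ \ge\ \tfrac12\big(p-\mu_{t_j}(s)\big)-4\eta.$$
The average over signs is at least $p/4-4\eta=\eta\ge p\Lambda m/4$.

These intervals are disjoint, and there are at least $\lfloor(T-1)/(n+N')\rfloor$ of them. Some choice of signs gives at least the average regret. After rescaling,
$$\rho^*\ge\frac{p\,\eta\,m_n\min\{1,E_n\}}{16(n+N')}.$$
The constants $p$, $\eta$ and $N'$ depend only on the system. ∎

## E Lower bounds for systems that are not forgetful

*Proof of Lemma 5.4.* Let $\Theta$ be the set of first terms of sequences in $[0,1]^{\mathcal S}$ that satisfy $\theta_t=P_t^{\pi_t}\theta_{t+1}$ for all $t\ge0$, for some kernels and rules. In the non-recoverable case, also require $\theta_t=M_{P_t}\theta_{t+1}$. In both cases $\Theta$ is closed under every $M_P$, since a kernel can be prepended with a maximizing rule.

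We have $\alpha_n=1$ for all $n$, and in the non-recoverable case $\beta_n=1$ for all $n$. Apply a diagonal argument to the maximizers and their intermediate vectors. By compactness of $\mathcal P$, this gives $\theta\in\Theta$ with ${\rm sp}_W(\theta)=1$. So $\Theta\not\subseteq W^\perp$.

Suppose that $P(s,a)\theta$ never depends on $a$ when $\theta\in\Theta$. Then $P^\pi\theta=M_P\theta\in\Theta$ for every rule. The annihilator of $\Theta$ then contains all the differences $P(s,a)-P(s,b)$ and is invariant under every $P^\pi$. It therefore contains $W$, a contradiction.

Hence $P(s,a)\theta>P(s,b)\theta$ for some $P,s,a,b$ and some $\theta\in\Theta$. Prepend $P$ to the sequence of $\theta$. Then prepend a word that reaches $s$ from $s_0$ with positive probability. Extend the vectors backward using maximizing rules.

The two policies act uniformly until the step with kernel $P$. At that step they take $a$ and $b$ respectively in state $s$, and agree elsewhere. Afterwards both follow the rules $\pi_t$, which preserves the positive difference between their means of $\theta_t$. ∎

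*Proof of Lemma 5.5.* Take the kernels of Lemma 5.4, with $\theta_t=M_{P_t}\theta_{t+1}$. For every policy, the deficit
$$d_t=\theta_0(s_0)-\mathbb E\,\theta_t(s_t)$$
is nonnegative and nondecreasing. The policy $(\pi_t)$ has deficit zero. The policy with laws $\nu_t'$ has deficit at least $\delta$ from time $t_0$ on.

Let $n=\lfloor(T-k)/2\rfloor$, and consider two instances with exact forecasts. Both pay $\frac12(1-\theta_t(s))$ at times $t<n$. The second also pays $\theta_t(s)$ at times $n+k\le t<2n+k$. All other rewards are zero.

The learner cannot distinguish the instances before time $n$, so its deficits $d_0,\dots,d_n$ agree on them. Compare it with $\nu'$ on the first instance and with $(\pi_t)$ on the second. This gives
$$\mathcal R_1\ge\tfrac12(n-t_0)\delta-\tfrac12nd_n,\qquad\mathcal R_2\ge nd_n-\tfrac12nd_n.$$
Adding these shows that one of the two regrets is at least $(n-t_0)\delta/4$. ∎

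*Proof of Lemma 5.6.* Take the objects of Lemma 5.4 and define the drift
$$\Delta_t(x,a)=P_t(x,a)\theta_{t+1}-\theta_t(x)\in[-1,1].$$
It vanishes at $a=\pi_t(x)$. Call a policy *exploring* if, given the past, it always takes each action with probability at least $1/(2A)$. We first find $c_0>0$ and $K$ such that every exploring policy satisfies
$$\sum_{t<T}\mathbb E|\Delta_t(s_t,a_t)|\ge c_0T-K\qquad\text{for all }T.\tag{6}$$

Choose $N$ with $\beta_N\le\delta/4$. Fix $t\ge t_0$, let $\mu$ be the policy's law at time $t$, and put $u=P_t\cdots P_{t+N-1}$. By Lemma 3.1(b),
$$\mu M_u\theta_{t+N}\ge\nu_{t+N}\theta_{t+N}-\beta_N,\qquad\mu M_u(-\theta_{t+N})\ge-\nu_{t+N}'\theta_{t+N}-\beta_N.$$
So the largest and smallest means of $\theta_{t+N}$ attainable from $\mu$ differ by at least $\delta/2$. One of them differs from $\mu\theta_t$ by at least $\delta/4$.

The change in the mean is the expected sum of the drifts. Hence some sequence of $N$ rules, started from $\mu$, has expected total absolute drift at least $\delta/4$. The exploring policy gives each trajectory at least $(2A)^{-N}$ times its probability under those rules. Summing over consecutive intervals of length $N$ proves (6), with $c_0=(2A)^{-N}\delta/(4N)$.

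**The memory profile.** For every $n$,
$$\Delta_t(x,a)=\big(P_t(x,a)-P_t(x,\pi_t(x))\big)P_{t+1}^{\pi_{t+1}}\cdots P_{t+n-1}^{\pi_{t+n-1}}\theta_{t+n}.$$
Thus $|\Delta_t(x,a)|\le f(x,P_t\cdots P_{t+n-1})$. Applying (6) and Lemma 5.2 to the uniformly random policy gives $m_n\ge c_0$.

**The regret of MPDP.** We force MPDP to explore and charge it for the absolute drift. Call $t$ *active* if $0\le t\le T-k-2$. For each active $t$, independently draw a uniform sign $\sigma_t$ and a uniform action $\xi_t$. Put
$$\chi_t(x)=\begin{cases}\xi_t&\text{if }\sigma_t\Delta_t(x,\xi_t)\ge0,\\ \pi_t(x)&\text{otherwise.}\end{cases}$$
Let $\phi_{t+k+1}=\sigma_t\theta_{t+k+1}$ for active $t$, and let all other $\phi_t$ be zero. In particular, $\phi_0=\phi_T=0$. Using potential-based shaping (Ng et al., 1999), define
$$r_t(x,a)=-|\Delta_t(x,a)|+P_t(x,a)\phi_{t+1}-\phi_t(x)+3^{-t}\,\mathbf 1\{t\text{ active},\ a=\chi_t(x)\}.$$
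These rewards lie in $[-3,3]$. Mapping them affinely onto $[0,1]$ divides the regret by 6 and preserves the maximizing actions. Forecasts are exact.

At an active time $t$, the shaping terms in the planning window telescope. Up to a term independent of its actions, MPDP therefore maximizes the rewards $-|\Delta|$, the bonuses, and the terminal value $\sigma_t\theta_{t+k+1}$. For either sign $\sigma$ and every $i$,
$$\max_a\big\{-|\Delta_i(x,a)|+\sigma P_i(x,a)\theta_{i+1}\big\}=\sigma\theta_i(x),$$
and the maximizers are the actions with $\sigma\Delta_i(x,a)\ge0$. Without the bonuses, $\chi_t(x)$ is thus an optimal first action of the plan. Its bonus $3^{-t}$ exceeds the sum of all later bonuses, so it becomes the unique one.

MPDP therefore plays $\chi_t$ at every active time. Averaged over the draws, this is an exploring policy.

Over the whole horizon, the shaping terms have total expectation zero under every policy. Following $(\pi_t)$ earns at least zero. By (6), MPDP earns at most $-c_0(T-k-1)+K+\frac32$ on average over the draws. Hence $\rho({\rm MPDP})\ge c_0/6$. ∎

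## F Proof of Corollary 4.3

Divide time into epochs of length $B=\lceil\sqrt T\rceil$. Treat MPDP and ${\rm BDP}_1,\dots,{\rm BDP}_{k+1}$, with fixed tie-breaking, as $k+2$ experts. In each epoch, draw one expert by exponential weights and run it as if the epoch were a whole instance.

The loss of an expert is its regret on that instance from the epoch's initial state. It lies in $[0,B]$, and the learner can compute it for every expert when the epoch ends. Over $R$ rounds, exponential weights exceeds the loss of the best expert by $O(B\sqrt{R\log(k+2)})$ in expectation (Freund and Schapire, 1997). Here this is $o(T)$.

Lemmas 5.1 and 5.2 bound the experts' losses uniformly in the initial state. As in Appendix B, the expected gaps in an epoch exceed its stand-alone regret by at most $D$. These terms and the final incomplete epoch add $o(T)$. ∎

## G Proof of Theorem 4.4

Fix $\tau>0$, put $\delta=\tau/5$, and assume $D_0\ge1$. We prove that either the first alternative holds or the lower bound holds for this $\tau$.

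**A finite graph.** Given $(P,r)$ with operator $L$, call $a$ *$\delta$-greedy for $v$* at $s$ if $r(s,a)+P(s,a)v\ge Lv(s)-\delta$. Choose a finite set $X$ of vectors such that every $v$ with ${\rm sp}(v)\le2D_0$ has a representative $[v]\in X$ with ${\rm sp}(v-[v])\le\delta$. Take $[0]=0$.

Draw an edge $x\to x'$ labelled $(P,r,\pi)$ if $(P,r)\in\mathcal M$, ${\rm sp}(Lx'-x)\le3\delta$, and $\pi$ is $\delta$-greedy for $x'$ at every state. If ${\rm sp}(Lv'-v)\le\delta$ and $\pi$ is greedy for $v'$, then $[v]\to[v']$ is such an edge.

In this proof, an effect of age $n$ is a vector (2) subject to three conditions.

- The kernels and rules $(P_i,\pi_i)$, $1\le i<n$, come from the labels of a path $x_1\to\dots\to x_n$.
- The actions $a,b$ are $2\delta$-greedy for $x_1$ at $s$, under some $(P_0,r_0)\in\mathcal M$.
- Some path with at least one edge leads from $x_n$ to $0$.

Let $m_n'$ be the supremum of the norms of these effects, or zero if there are none. The argument for (3), with the last node $x_n$ as the type, gives $m'_{n+n'}\le Km_n'm'_{n'}$. So either $m_n'$ decays exponentially or $m_n'\ge1/K$ for all $n$.

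**The exponential case.** Let $J=\lceil D_0/\delta\rceil$, $k\ge J$ and $n=k+1-J$. Fix $t$ with $t+k<T$, since MPDP is optimal at later times. For $\lambda\in[0,1]$ and $1\le\ell\le k+1$, put
$$v_\ell^\lambda=L_{t+\ell}\cdots L_{t+k}(\lambda V_{t+k+1}^*).$$
Then ${\rm sp}(v_\ell^\lambda-v_\ell^{\lambda'})\le D_0|\lambda-\lambda'|$. Since $v_\ell^0$ is the value of a truncated instance, also ${\rm sp}(v_\ell^\lambda)\le2D_0$.

The nodes $[v_1^\lambda],\dots,[v_n^\lambda]$ form a path labelled by greedy rules. This path continues to $0$ through the nodes $[v_{n+i}^{\lambda(1-i/J)}]$, for $1\le i\le J$.

Let $a$ be the action of MPDP at $(t,s)$, and put
$$G(\lambda)=L_tv_1^\lambda(s)-r_t(s,a)-P_t(s,a)v_1^\lambda.$$
This function is piecewise linear, with $G(0)=0$ and $G(1)=g_t(s,a)$. Outside finitely many points,
$$G'(\lambda)=\big(P_t(s,b)-P_t(s,a)\big)P_{t+1}^{\pi_1}\cdots P_{t+k}^{\pi_k}V_{t+k+1}^*,$$
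where $b$ and the rules are greedy at $\lambda$.

While $G(\lambda)\le\delta$, both actions are $2\delta$-greedy for $[v_1^\lambda]$, and so $G'(\lambda)\le D_0m_n'$. Once $k$ is large enough that $D_0m_n'<\delta$, we conclude that $g_t(s,a)\le D_0m_n'$. The bound $\mathcal R\le T$ covers smaller $k$. This is the first alternative.

**The other case.** Take an effect $e$ of age $n=k+1$ with $\|e\|_{\rm TV}\ge1/(2K)$. Extend its path to $0$ by between 1 and $|X|$ edges. The pair $(P_0,r_0)$ and the edge labels form an instance of length at most $n+|X|$, whose rewards we now modify.

For each step $i\ge1$, choose a constant $c_i$ with $0\le x_i+c_i-L_ix_{i+1}\le3\delta$. At every state, raise the reward of the action prescribed by $\pi_i$, by at most $4\delta$, so that $r_i^{\pi_i}+P_i^{\pi_i}x_{i+1}=x_i+c_i$. Lower the rewards of all other actions by $\delta$. The optimal values are now the $x_i$ up to constants, and each $\pi_i$ is optimal with margin $\delta$.

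At time 0 in state $s$, raise the rewards of $a$ and $b$ by at most $2\delta$ so that both attain $L_0x_1(s)$. Lower the other rewards there by $\delta$.

Finally, draw a uniform sign $\sigma$ and add $\sigma\delta\,\mathbf 1\{e(s')>0\}$ to the rewards at time $n$ in each state $s'$. No entry has changed by more than $5\delta=\tau$. The added function has span at most $\delta$, so the rules $\pi_i$ remain optimal.

The advantage of $a$ over $b$ is now $\sigma\delta\|e\|_{\rm TV}$, and every other action has expected gap at least $\delta$. The sign is not visible at time 0. So every action in state $s$ has expected gap at least $\delta/(4K)$.

Repeat this instance with independent signs, placing a reset before each copy and filling any remaining time with resets. The value at a reset is constant, so the gaps in different copies do not interact. Each copy starts in $s$ with probability bounded below. Hence $\rho^*\ge c/(k+1)$ on $\mathcal M^\tau$. ∎
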